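\documentclass[11pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\C{\mathbb{C}}
\def\proj{\mathbb{P}}
\def\Grass{\mathbb{G}}
\def\a{\alpha}
\def\g{\gamma}
\def\s{\sigma}
\def\e{\varepsilon}
\def\z{\zeta}
\def\lan{\langle}
\def\ran{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ktot}{\kappa^{\mathrm{tot}}}
\newcommand{\hL}{\widehat{L}}

\title[Well-conditioned witness sets]{Well-conditioned witness sets\\ of a complex projective variety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
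Let $Z\subsetneq\proj^n$ be a complex projective variety of pure positive dimension and of degree $d\ge2$, possibly singular or reducible. We ask how small B\"urgisser's intersection condition number $\kappa_Z(L)$ can be made by choosing the linear subspace~$L$ of complementary dimension. We prove that its infimum is at most $\sqrt d$, and that its infimum over any ball of radius $\s\le1$ in the projection distance is at most $\sqrt d/\s$. Among bounds that do not involve~$n$, both are optimal, and the first is optimal within a factor of two for smooth irreducible varieties. For $\e\le d^{-1/2}$, the subspaces with $\kappa_Z(L)\le\e^{-1}$ fill at least the fraction $(1-d\e^2)^N$ of the Grassmannian, where $N$ is its dimension. Subspaces of condition $O(\sqrt d)$ can be exponentially rare. Nevertheless, for $0<\eta\le1$, a simple random walk reaches condition at most $(1+\eta)\sqrt d$ after an expected number of at most $72\,nd^2/\eta^3$ moves of the witness set.
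\end{abstract}

\maketitle

\section{Introduction}

Let $Z\subseteq\proj^n$ be a complex projective variety of pure dimension~$m$ and degree~$d$, where $0<m<n$ and $d\ge2$. These assumptions are in force throughout. The variety is reduced, but it may be singular or reducible. We put $s:=n-m$ and write $\Grass$ for the Grassmannian of $s$-dimensional linear subspaces of~$\proj^n$, which has dimension $N:=m(s+1)$. Call $L\in\Grass$ {\em well-posed} if it meets $Z$ only in smooth points and does so transversally, and {\em ill-posed} otherwise. The well-posed subspaces form a dense Zariski open set $\Grass^\circ$. For $L\in\Grass^\circ$, the intersection $Z\cap L$ consists of $d$ points $z_1,\ldots,z_d$. Such a {\em witness set} is the data structure that represents $Z$ in numerical algebraic geometry~\cite{SW}.

B\"urgisser~\cite{B} measured the sensitivity of a witness set by the intersection condition number $\kappa_Z(L)$, and he proposed to analyze it for random~$L$. However, $L$ is not an input that we have to accept. It is ours to choose, which suggests a different question:
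\begin{quote}
{\em How well conditioned is the best witness set of $Z$, and how can a good one be found?}
\end{quote}
In geometric terms, we want to cut $Z$ at a steep angle at all $d$ points simultaneously. One might expect the attainable angle to deteriorate as the dimensions grow, or as $Z$ becomes strongly curved or nearly singular. We show that there is a guarantee in terms of the degree alone, and we determine the best such guarantee.

\subsection{Total intersection condition number}

We use the metrics of~\cite{B} on $\proj^n$ and $\Grass$; see Section~\ref{se:charts}. Near $L\in\Grass^\circ$, the witness points are the values of holomorphic solution maps $\g_1,\ldots,\g_d$. The {\em intersection condition numbers} are
$$
 \kappa_Z(L,z_i):=\|D_L\g_i\|,\qquad \kappa_Z(L):=\max_i\kappa_Z(L,z_i).
$$
By \cite[Thm.~1.4]{B}, whose proof is local and does not use irreducibility,
\begin{equation}\label{eq:angle}
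 \kappa_Z(L,z_i)=1/\sin\a_i ,
\end{equation}
where $\a_i$ is the minimum angle between $T_{z_i}Z$ and $T_{z_i}L$. Our upper bounds hold for a larger quantity, which treats the whole witness set as a single point of $(\proj^n)^d$.

\begin{definition}
The {\em total intersection condition number} of $L\in\Grass^\circ$ is
$$
 \ktot_Z(L):=\max_{\|\dot L\|=1}\Big(\sum_{i=1}^d\|D_L\g_i(\dot L)\|^2\Big)^{1/2}.
$$
For ill-posed $L$ we set $\kappa_Z(L)=\ktot_Z(L)=\infty$.
\end{definition}

Clearly $\kappa_Z(L)\le\ktot_Z(L)\le\sqrt d\,\kappa_Z(L)$.

\subsection{Existence of well-conditioned witness sets}

The {\em projection distance} $d_p(L,L')\in[0,1]$ is the sine of the largest principal angle between $L$ and~$L'$. The {\em geodesic distance} $d_g(L,L')$ is the Euclidean norm of the vector of principal angles. Here is our main result.

\begin{theorem}\label{th:main}
For every $L_0\in\Grass$, well-posed or not, and every $0<\s\le1$,
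$$
 \inf\big\{\ktot_Z(L)\mid d_p(L,L_0)\le\s\big\}\ \le\ \frac{\sqrt d}{\s}.
$$
This infimum is attained if $Z$ is smooth. In particular, for every $Z$,
$$
 \inf_{L\in\Grass}\kappa_Z(L)\ \le\ \sqrt{\deg Z}.
$$
\end{theorem}

Thus a smooth variety of degree~$d$ has a linear section of complementary dimension all of whose intersection angles are at least $\arcsin(1/\sqrt d)$. This may be read as a quantitative form of Bertini's theorem. By \cite[Thm.~1.3]{B}, the same bounds hold for the kernel intersection condition number when $L$ is given by orthonormal equations.

At the price of a constant factor, the bound holds on an entire ball whose radius also depends only on~$d$. So it survives rounding of~$L$.

\begin{theorem}\label{th:ball}
There is $L_*\in\Grass$ such that $\ktot_Z(L)\le3\sqrt d$ for all $L\in\Grass$ with $d_g(L,L_*)\le1/(60d)$.
\end{theorem}

The proofs are given in Sections~\ref{se:pf-main} and~\ref{se:pf-ball}.

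To our knowledge, the question has not been studied for general varieties, but two special cases have a history. The first is a union of lines. There the bound $\inf\kappa_Z\le\sqrt d$ follows from Ball's complex plank theorem~\cite{Ball}, applied to one point on each line. Building on Ortega-Moreno's proof~\cite{OM} of that theorem, Glazyrin, Karasev and Polyanskii~\cite[Thm.~1.2]{GKP} showed that a projective space contains a point at distance at least $\arcsin(1/\sqrt\delta)$ from any given hypersurface of degree~$\delta$. For a smooth irreducible curve of genus~$g$, one can apply this to the Hurwitz hypersurface and invoke the condition number theorem \cite[Thm.~1.6]{B}. The resulting bound is $\sqrt{2d+2g-2}$, which can be as large as $\sqrt{d(d-1)}$. In Theorem~\ref{th:main} the genus plays no role.

The second case is the rational normal curve with the Bombieri--Weyl metric. Here $L$ is a binary form of degree~$d$, and $\kappa_Z(L)$ is its normalized condition number. Shub and Smale~\cite{SS} asked for well-conditioned forms. Beltr\'an, Etayo, Marzo and Ortega-Cerd\`a~\cite{BEMO} showed that the optimal order is $\sqrt d$ and attained it by an explicit construction; see~\cite{BL} for constants. Theorem~\ref{th:main} says that this order can be reached on every variety, with constant one, although it gives no formula for~$L$. Donaldson's transversality theorem~\cite{Don} is related in spirit. It concerns high powers of a line bundle on a fixed manifold, with constants that depend on the manifold.

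Our method is to maximize a potential on~$\Grass$. Its main term is the logarithmic Mahler measure of the Chow form of $Z\cap L$, and the complex Hessian of this term is
$$
 \sum_{i=1}^d\|D_L\g_i(\dot L)\|^2-d\,\|\dot L\|^2 .
$$
A small multiple of the logarithmic energy of the witness set keeps the maximum away from the ill-posed subspaces. The ingredients are known. The main term and its curvature are familiar from the theory of heights~\cite{BGS,Zhang}. For the rational normal curve it is essentially the quotient of norms studied by Etayo~\cite{Etayo}, and the link between energy and condition goes back to~\cite{SS}. The strategy of maximizing a product, and our use of the maximum principle to locate the maximizer, are adapted from~\cite{OM,GKP}.

\subsection{Optimality of the bounds}

The following examples are analyzed in Section~\ref{se:lower}.

\begin{proposition}\label{pro:sharp}
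\begin{enumerate}
\item Let $Z=\proj(V_1)\cup\cdots\cup\proj(V_d)$, where the $V_i\subseteq\C^{n+1}$ are pairwise orthogonal subspaces of dimension $m+1$. Then $\kappa_Z(L)\ge\sqrt d$ for all~$L$. If $L_0\in\Grass$ contains~$Z$, then $\kappa_Z(L)\ge\sqrt d/\s$ whenever $d_p(L,L_0)\le\s$.
\item The Segre variety $Z=\proj^1\times\proj^{d-1}\subseteq\proj^{2d-1}$, which has degree~$d$, satisfies $\kappa_Z(L)\ge\frac12\sqrt d$ for all~$L$.
\item For $d\ge3$, the supremum of $\min_L\ktot_Z(L)$ over the smooth plane curves $Z$ of degree~$d$ equals $\sqrt d$.
\end{enumerate}
\end{proposition}

By part~(1), equality occurs in Theorem~\ref{th:main} for all $m$, $d$ and~$\s$ once $n$ is large enough, both for $\ktot_Z$ and for~$\kappa_Z$. If we admit only smooth irreducible varieties, the bound $\sqrt d$ remains optimal within a factor of two for~$\kappa_Z$. For $\ktot_Z$ and $d\ge3$ it remains exactly optimal.

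\subsection{Volume of the set of well-conditioned subspaces}

Let now $L\in\Grass$ be uniformly distributed.

\begin{theorem}\label{th:volume}
For $0<\e\le d^{-1/2}$ we have
$$
 \Prob\{\kappa_Z(L)\le\e^{-1}\}\ \ge\ \Prob\{\ktot_Z(L)\le\e^{-1}\}\ \ge\ (1-d\e^2)^N .
$$
\end{theorem}

In particular, $\Prob\{\kappa_Z(L)>\e^{-1}\}\le Nd\,\e^2$. This is a tail estimate of the form sought in \cite[\S1.6]{B}, obtained without estimating the volume of a tube. For the average analysis of a closely related incidence condition number, see Lairez~\cite{Lairez}. We do not claim that our estimate has the best order as $\e\to0$. Its interest lies at the other end of the range, where it stays positive all the way to the sharp threshold $\e=d^{-1/2}$. The proof, in Section~\ref{se:pf-volume}, uses Demailly's holomorphic Morse inequalities~\cite{Dem}.

Near the threshold the probability can indeed be very small.

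\begin{proposition}\label{pro:rare}
For every $C\ge1$ there is $c>0$ such that, for all~$d$, a union $Z$ of $d$ pairwise orthogonal lines in $\proj^{2d-1}$ satisfies $\Prob\{\kappa_Z(L)\le C\sqrt d\}\le2e^{-cd}$.
\end{proposition}

\subsection{Finding a well-conditioned witness set}

Proposition~\ref{pro:rare} shows that independent sampling may need exponentially many trials. It is better to push the subspace repeatedly in its most sensitive direction, with a random phase. Write $\hL\subseteq\C^{n+1}$ for the vector space underlying~$L$. Fix $0<\eta\le1$, put $\rho:=\eta/(6d)$, and consider the following walk.

\begin{enumerate}
\item Choose $L\in\Grass$ uniformly at random.
\item If $\kappa_Z(L)\le(1+\eta)\sqrt d$, stop.
\item Take the witness point $z$ with the smallest intersection angle, represented by a unit vector~$\z$. Take a vector of $T_zZ$ realizing this angle, and let $w$ be its component orthogonal to~$\hL$, scaled to norm one.
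\item Choose $\xi$ uniformly on the unit circle, replace $\hL$ by
$$
 (\hL\cap\z^\perp)+\C\,(\z+\rho\,\xi\,w),
$$
and return to (2).
\end{enumerate}
Ties are broken by any measurable rule. An execution of step~(4) is called a {\em move}.

\begin{theorem}\label{th:walk}
The expected number of moves before the walk stops is at most $72\,nd^2/\eta^3$. Almost surely, all subspaces on the geodesic segments joining consecutive iterates are well-posed.
\end{theorem}

The walk needs only the current witness points and the tangent spaces there. By the last assertion, each move can be carried out by continuation along one segment. The proof is in Section~\ref{se:pf-walk}. It applies equally to $\ktot_Z$, if each move follows a direction that attains $\ktot_Z(L)$. Other techniques for improving conditioning in numerical algebraic geometry adapt the coordinates, the equations, or the path between two given subspaces~\cite{GV,HR,Breiding}. They leave the intrinsic number $\kappa_Z(L)$ of the target subspace unchanged.

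\subsection{Towards finer bounds}

We leave three points open. For irreducible varieties, the best constant $C$ in $\inf\kappa_Z\le C\sqrt d$ lies between $\frac12$ and~$1$, and we do not determine it. Our lower bounds for $\kappa_Z$ use $n\ge2d-1$, so they do not address the growth of $\inf\kappa_Z$ with $d$ in a fixed projective space. Finally, Theorem~\ref{th:walk} counts moves of the witness set. We do not bound the arithmetic cost of a move, which depends on the equations given for~$Z$.

\section{Preliminaries}

\subsection{Charts of the Grassmannian}\label{se:charts}

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_V$ for the orthogonal projection onto~$V$. The tangent space $T_L\Grass$ is $\Hom(\hL,\hL^\perp)$ with the Frobenius norm. For $R\in T_L\Grass$, let $L[R]\in\Grass$ be the graph of~$R$. The map $R\mapsto L[R]$ is a biholomorphism onto a dense Zariski open subset of~$\Grass$, which we call the {\em chart at}~$L$. In orthonormal bases of $\hL$ and~$\hL^\perp$, the graph is the kernel of
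$$
 A_R:=\begin{bmatrix}-R&I_m\end{bmatrix}.
$$
The nonzero singular values of $R$ are the tangents of the nonzero principal angles between $L$ and $L[R]$. Hence
\begin{equation}\label{eq:dp}
 d_p(L,L[R])^2=\frac{\|R\|^2}{1+\|R\|^2}.
\end{equation}
We also recall that $d_p(L,L')=\|\Pi_{\hL}-\Pi_{\hL'}\|$.

The {\em Levi form} of a smooth real function $f$ at $R$ is the hermitian form $\dot R\mapsto\partial_t\partial_{\bar t}f(R+t\dot R)|_{t=0}$. It is nonnegative if $f$ is plurisubharmonic, and nonpositive at a local maximum. Put
$$
 h(R):=\log\det(A_RA_R^*)=\log\det(I+RR^*)\ \le\ \|R\|_F^2 .
$$
The metric of $\Grass$ is the Levi form of~$h$. Explicitly, the tangent vector $\dot L$ at $L[R]$ that corresponds to $\dot R$ satisfies
\begin{equation}\label{eq:metric}
 \|\dot L\|^2=\tr\big((I+RR^*)^{-1}\dot R\,(I+R^*R)^{-1}\dot R^*\big)\ \ge\ \frac{\|\dot R\|_F^2}{(1+\|R\|^2)^2}.
\end{equation}
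Likewise, if $\z(t)\ne0$ is holomorphic and represents $z(t)\in\proj^n$, then the Fubini--Study norm is given by
\begin{equation}\label{eq:FS}
 \|\dot z\|^2=\partial_t\partial_{\bar t}\log\|\z(t)\|^2 .
\end{equation}

\begin{lemma}\label{le:Eh}
Fix $L\in\Grass$ and let $L[R]$ be uniformly distributed in~$\Grass$. Then the distribution of $R$ is invariant under multiplication by complex numbers of modulus one, and $\E\,h(R)\le n$.
\end{lemma}

\begin{proof}
The invariance comes from the unitary maps that are the identity on $\hL$ and a scalar on~$\hL^\perp$. A uniform subspace is the kernel of a standard complex Gaussian matrix $A=[A_1\ A_2]$, where $A_2$ has size $m\times m$. Then $R=-A_2^{-1}A_1$ and
$$
 h(R)=\log\det(AA^*)-\log\det(A_2A_2^*).
$$
Let $X_k$ denote a Gamma variable of shape~$k$ and scale one. By Gram--Schmidt, the first determinant is distributed as a product of independent $X_{s+2},\ldots,X_{n+1}$, and the second as a product of independent $X_1,\ldots,X_m$. Since $\E\log X_{k+1}-\E\log X_k=1/k$, we get
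$$
 \E\,h(R)=\sum_{i=1}^m\sum_{j=0}^s\frac1{i+j}.
$$
Each value $k\in\{1,\ldots,n\}$ of $i+j$ occurs at most $k$ times, so the sum is at most~$n$.
\end{proof}

\subsection{Derivative of a solution map}

Let $L$ be well-posed, and let $z\in Z\cap L$ have the unit representative~$\z$ and the solution map~$\g$. We view $T_zZ$ as a subspace of $T_z\proj^n=\z^\perp$. A lift $\z(t)$ of $\g(L[t\dot L])$ with $\z(0)=\z$ satisfies $\Pi_{\hL^\perp}\z(t)=t\dot L\,\Pi_{\hL}\z(t)$. Differentiating, we see that $\dot z=D_L\g(\dot L)$ satisfies
\begin{equation}\label{eq:deriv}
 \dot z\in T_zZ,\qquad \Pi_{\hL^\perp}\dot z=\dot L\z .
\end{equation}
By transversality, these conditions determine~$\dot z$. If $w$ is chosen as in step~(3) of the walk, it follows that
\begin{equation}\label{eq:worst}
 \|w\z^*\|_F=1,\qquad \|D_L\g(w\z^*)\|=\kappa_Z(L,z).
\end{equation}

\subsection{Chow forms}

We use the following classical facts; see \cite[Chap.~3, \S2]{GKZ}. The Chow form of $Z$ is a polynomial in $m+1$ linear forms on~$\C^{n+1}$ that vanishes exactly when these forms have a common zero on~$Z$. It is multiplied by $(\det g)^d$ when the forms are transformed by $g\in\mathrm{GL}_{m+1}$. For reducible $Z$ it is the product of the Chow forms of the components.

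Let $A\in\C^{m\times(n+1)}$ have full rank and let $L=\proj(\ker A)$. Denote by $F_A(a)$ the value of the Chow form at a linear form~$a$ and the rows of~$A$. If $Z\cap L$ is finite, then
\begin{equation}\label{eq:factor}
 F_A(a)=\prod_{i=1}^d a(\z_i),
\end{equation}
where the vectors $\z_i\ne0$ represent the points of $Z\cap L$, repeated according to intersection multiplicity. If $Z\cap L$ is infinite, then $F_A=0$, and we use \eqref{eq:factor} with all $\z_i=0$. An isolated intersection point has multiplicity one iff $Z$ is smooth there and the intersection is transversal \cite[Prop.~7.2]{Fulton}. Therefore
\begin{equation}\label{eq:wp}
 L\in\Grass^\circ\iff \z_i\wedge\z_j\ne0\ \text{ for all } i<j .
\end{equation}

On an open disc or ball of well-posed subspaces in a chart, the vectors $\z_i$ belonging to $A_R$ can be chosen holomorphic in~$R$. Indeed, the solution maps extend over such a set because it is simply connected. They lift to $\C^{n+1}\setminus\{0\}$ because holomorphic line bundles on it are trivial. The two sides of \eqref{eq:factor} then differ by a holomorphic factor without zeros, which we absorb into~$\z_1$.

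\subsection{A holomorphic Morse inequality}

Let $X$ be a compact complex manifold of dimension~$N$. Let $\Theta$ be the first Chern form of a smooth hermitian metric on a holomorphic line bundle $\mathcal E$ over~$X$, and write $\{\Theta>0\}$ for the set where it is positive definite. Demailly~\cite{Dem} proved that
$$
 \dim H^0(X,\mathcal E^{\otimes k})\le\frac{k^N}{N!}\int_{\{\Theta>0\}}\Theta^N+o(k^N).
$$
If $\mathcal E$ is ample, the left-hand side is $\frac{k^N}{N!}\int_X\Theta^N+o(k^N)$. So, for every smooth metric on an ample line bundle,
\begin{equation}\label{eq:morse}
 \int_X\Theta^N\ \le\ \int_{\{\Theta>0\}}\Theta^N .
\end{equation}

\section{Proofs of the upper bounds}

\subsection{A potential on the Grassmannian}

In terms of the factorization~\eqref{eq:factor}, define
$$
 u(A):=\sum_{i=1}^d\log\|\z_i\|^2,\qquad
 v(A):=\frac1{d-1}\sum_{i<j}\log\|\z_i\wedge\z_j\|^2 .
$$
The $\z_i$ are unique up to order and up to scalars with product one, so these are well-defined elements of $[-\infty,\infty)$. Replacing $A$ by $gA$, with $g\in\mathrm{GL}_m$, adds $d\log|\det g|^2$ to both. Hence, for $0\le\tau<1$,
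$$
 \Phi_\tau(L):=(1-\tau)\,u(A)+\tau\,v(A)-d\log\det(AA^*)
$$
depends only on $L=\proj(\ker A)$. (For $\tau=0$ the term with $v$ is omitted.) When a chart is fixed, we write $u(R)$ and $v(R)$ for $u(A_R)$ and $v(A_R)$.

\begin{lemma}\label{le:potential}
\begin{enumerate}
\item In every chart, $u$ and $v$ are plurisubharmonic, and they are smooth at the well-posed subspaces.
\item At a well-posed $L$, the Levi form of $u$ is $\dot L\mapsto\sum_i\|D_L\g_i(\dot L)\|^2$.
\item For $0<\tau<1$, the function $\Phi_\tau\colon\Grass\to[-\infty,\infty)$ is continuous, and it is finite exactly on~$\Grass^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with continuity. Let $A_k\to A$, and factor each $F_{A_k}$ with $d$ vectors of equal norm. These norms are bounded, because products of $d$ linear forms of norm one are bounded away from zero. So every subsequence has a further subsequence along which the factorizations converge to a factorization of~$F_A$. Thus $u$ and $v$ are continuous with values in $[-\infty,\infty)$. Together with \eqref{eq:wp}, this proves~(3).

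Next, let $a,b$ be independent standard complex Gaussian linear forms. The discriminant of the binary form $(x,y)\mapsto F_A(xa+yb)$ is a polynomial in $a$, $b$ and~$A$, and it equals
$$
 \Delta_{a,b}(A)=\prod_{i<j}\big(a(\z_i)b(\z_j)-a(\z_j)b(\z_i)\big)^2 .
$$
By unitary invariance there are finite constants $c,c'$, independent of~$A$, such that
\begin{equation}\label{eq:averages}
 u(A)=\E\log|F_A(a)|^2+c,\qquad v(A)=\frac1{d-1}\,\E\log|\Delta_{a,b}(A)|+c' .
\end{equation}
Locally in~$A$, the integrands are bounded above by an integrable function of $(a,b)$. By Fubini's theorem, $u$ and $v$ inherit the sub-mean value property on complex lines. Hence they are plurisubharmonic.

Near a well-posed subspace the $\z_i$ can be chosen holomorphic. This gives smoothness, and (2) follows from~\eqref{eq:FS}.
\end{proof}

Now fix $L\in\Grass^\circ$ and $R\in T_L\Grass$ with $\|R\|_F=1$, and work in the chart at~$L$. Let $\E_\xi$ denote the mean over the unit circle. For $r>0$ put
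$$
 M_u(r):=\E_\xi\,u(r\xi R)-u(0),\qquad M_v(r):=\E_\xi\,v(r\xi R)-v(0).
$$
By subharmonicity, both are nonnegative and nondecreasing in~$r$. We have
\begin{equation}\label{eq:mean}
 \E_\xi\,\Phi_\tau(L[r\xi R])-\Phi_\tau(L)=(1-\tau)M_u(r)+\tau M_v(r)-d\,h(rR),
\end{equation}
and $h(rR)\le r^2$. The next lemma gives a lower bound for one of the two means, depending on whether a disc contains an ill-posed subspace. This alternative takes the place of any bound on the curvature of~$Z$.

\begin{lemma}\label{le:jensen}
\begin{enumerate}
\item If $L[t_0R]$ is ill-posed and $|t_0|\le r$, then
$$
 M_v(r)\ge\frac1{d-1}\log\frac r{|t_0|}.
$$
\item If $L[tR]$ is well-posed for all $|t|\le r$, then
$$
 M_u(r)\ge\log\Big(1+r^2\sum_{i=1}^d\|D_L\g_i(R)\|^2\Big).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{eq:wp}, the polynomial $t\mapsto\Delta_{a,b}(A_{tR})$ vanishes at~$t_0$, and for almost all $(a,b)$ it does not vanish at~$0$. Jensen's formula gives
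$$
 \E_\xi\log|\Delta_{a,b}(A_{r\xi R})|-\log|\Delta_{a,b}(A_0)|\ge\log(r/|t_0|).
$$
Now average over $(a,b)$ and use~\eqref{eq:averages}.

(2) Choose $\z_i(t)$ holomorphic near the closed disc $|t|\le r$, and fix~$i$. Take orthonormal vectors $e,e'$ with $\z_i(0)\in\C e$ and $\z_i'(0)\in\C e+\C e'$. The functions $f(t):=\lan\z_i(t),e\ran$ and $g(t):=\lan\z_i(t),e'\ran/t$ are holomorphic. They satisfy $|f(0)|=\|\z_i(0)\|$ and $|g(0)/f(0)|=\|D_L\g_i(R)\|$. On the circle $|t|=r$ we have $\|\z_i\|^2\ge|f|^2+r^2|g|^2$. Since $\log(|f|^2+r^2|g|^2)$ is subharmonic,
$$
 \E_\xi\log\|\z_i(r\xi)\|^2-\log\|\z_i(0)\|^2\ge\log\big(1+r^2\|D_L\g_i(R)\|^2\big).
$$
Sum over $i$ and use $\prod_i(1+x_i)\ge1+\sum_ix_i$ for $x_i\ge0$.
\end{proof}

\subsection{Maximizing the potential}\label{se:pf-main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
It suffices to prove the inequality for $\s<1$, since the case $\s=1$ then follows by a limit. Put $\lambda:=d/\s^2>d$ and fix $0<\tau<1$. In the chart at $L_0$ consider
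\begin{align*}
 G(R)&:=(1-\tau)\,u(R)+\tau\,v(R)-\lambda\,h(R)\\
 &\phantom{:}=\Phi_\tau(L_0[R])-(\lambda-d)\,h(R).
\end{align*}
By Lemma~\ref{le:potential}(3), $G$ is continuous, is not identically $-\infty$, and tends to $-\infty$ as $R\to\infty$. So it attains a finite maximum at some~$R_*$, and $L:=L_0[R_*]$ is well-posed.

The Levi form of $G$ at $R_*$ is nonpositive, that of $v$ is nonnegative, and that of $h$ is the metric of~$\Grass$. Lemma~\ref{le:potential}(2) therefore yields $(1-\tau)\sum_i\|D_L\g_i(\dot L)\|^2\le\lambda\|\dot L\|^2$ for all~$\dot L$. In other words,
\begin{equation}\label{eq:atmax}
 \ktot_Z(L)\le\frac{\sqrt d}{\s\sqrt{1-\tau}} .
\end{equation}

We claim that $d_p(L,L_0)\le\s$. We may assume $p:=\|R_*\|>0$. By the singular value decomposition, $R_*=R'+p\,wx^*$ with unit vectors $w,x$ such that $R'x=0$ and $w^*R'=0$. For $t\in\C$ put $R_t:=R'+t\,wx^*$. Then $R_p=R_*$ and $h(R_t)=h(R')+\log(1+|t|^2)$. The function
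\begin{align*}
 f(t)&:=(1-\tau)\,u(R_t)+\tau\,v(R_t)-d\log|t|^2\\
 &\phantom{:}=\Phi_\tau(L_0[R_t])+d\,h(R')+d\log(1+|t|^{-2})
\end{align*}
is subharmonic on $\C\setminus\{0\}$ by the first expression, and bounded above near infinity by the second. Hence it extends subharmonically across infinity. For each $0<r<p$, the maximum principle on $\{|t|\ge r\}\cup\{\infty\}$ provides a point $t$ with $|t|=r$ and $f(t)\ge f(p)$. On the other hand,
$$
 G(R_t)=f(t)-q(|t|^2)-\lambda h(R'),\qquad q(y):=\lambda\log(1+y)-d\log y,
$$
and $G(R_t)\le G(R_p)$. It follows that $q(r^2)\ge q(p^2)$ for all $0<r<p$. So $q'(p^2)\le0$, which means $p^2/(1+p^2)\le d/\lambda=\s^2$. By \eqref{eq:dp} this is the claim. Letting $\tau\to0$ in \eqref{eq:atmax} proves the inequality of the theorem.

Finally, let $Z$ be smooth. To see that the infimum is attained, it is enough to show that $\{\ktot_Z\le c\}$ is closed for each finite~$c$. Let $L_k\to L$ with $\ktot_Z(L_k)\le c$. After passing to a subsequence, the witness points of $L_k$ converge to points $z_1,\ldots,z_d\in Z\cap L$. By \eqref{eq:angle} and the continuity of tangent spaces, $L$ is transversal to $Z$ at each~$z_i$. A subspace close to $L$ thus meets $Z$ in only one point close to~$z_i$, so the $z_i$ are distinct isolated points of $Z\cap L$. By B\'ezout's inequality \cite[Ex.~12.3.1]{Fulton}, $Z\cap L$ has at most $d$ irreducible components, hence no further points. Therefore $L\in\Grass^\circ$. As $\ktot_Z$ is continuous on $\Grass^\circ$, we get $\ktot_Z(L)\le c$.
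\end{proof}

\subsection{A ball of well-conditioned subspaces}\label{se:pf-ball}

\begin{proof}[Proof of Theorem~\ref{th:ball}]
Let $L_*\in\Grass^\circ$ maximize $\Phi_{1/2}$, and work in the chart at~$L_*$. By \eqref{eq:mean}, for every direction $R$ with $\|R\|_F=1$ and every $r>0$,
\begin{equation}\label{eq:growth}
 M_u(r)+M_v(r)\le2dr^2 .
\end{equation}
Suppose that $L_*[t_0R]$ is ill-posed. Lemma~\ref{le:jensen}(1) with $r=\sqrt e\,|t_0|$ gives $\frac1{2(d-1)}\le2ed\,|t_0|^2$, whence $|t_0|>1/(4d)$. So the $\z_i$ can be chosen holomorphic near the closed ball $\{S\in T_{L_*}\Grass\mid\|S\|_F\le1/(4d)\}$.

Put $e_i:=\z_i(0)/\|\z_i(0)\|$, $f_i:=\lan\z_i,e_i\ran$ and $r:=1/(5d)$. We have $\|\z_i\|\ge|f_i|$, with equality at~$0$. If some $f_i$ vanished at a point $t_0R$ with $|t_0|\le r$, then Jensen's formula would give
$$
 M_u\Big(\frac1{4d}\Big)\ge\log\frac{25}{16}>\frac1{8d},
$$
contradicting~\eqref{eq:growth}. Near the closed ball of radius $r$ we can therefore write $\z_i=f_i\cdot(e_i+y_i)$, where $y_i$ is holomorphic with values in $e_i^\perp$ and $y_i(0)=0$. Let $y:=(y_1,\ldots,y_d)$. The functions $\log|f_i|^2$ are harmonic along complex lines, so \eqref{eq:growth} implies
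$$
 \E_\xi\log\big(1+\|y(r\xi R)\|^2\big)\le\sum_i\E_\xi\log\big(1+\|y_i(r\xi R)\|^2\big)=M_u(r)\le2dr^2 .
$$

The function $\chi(t):=\log(1+r^2\|y(tR)/t\|^2)$ is nonnegative and subharmonic, and we have just bounded its mean on $|t|=r$. For $|t|\le r/3$ the Poisson kernel is at most~$2$, so $\chi(t)\le4dr^2\le0.08$ there. Since $e^x-1\le1.05\,x$ on $[0,0.08]$ and the direction $R$ was arbitrary, we obtain
$$
 \|y(S)\|\le\sqrt{4.2\,d}\ \|S\|_F\qquad\text{for }\|S\|_F\le\frac1{15d}.
$$
Let now $\|S\|_F\le1/(50d)$. Cauchy's estimate on discs around $S$ of radius $\frac1{15d}-\frac1{50d}=\frac{0.7}{15d}$ gives
$$
 \|D_Sy\|\le\frac{\sqrt{4.2\,d}}{0.7}<2.93\sqrt d .
$$
The Fubini--Study speed of the point represented by $e_i+y_i$ is at most the Euclidean speed of~$y_i$. With \eqref{eq:metric} we conclude that
$$
 \ktot_Z(L_*[S])\le(1+\|S\|^2)\cdot2.93\sqrt d\le3\sqrt d .
$$
If $d_g(L,L_*)\le1/(60d)$, then each principal angle $\theta$ between $L$ and $L_*$ satisfies $\tan\theta\le\frac65\theta$. Hence $L=L_*[S]$ with $\|S\|_F\le1/(50d)$.
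\end{proof}

\subsection{Estimating the volume}\label{se:pf-volume}

\begin{proof}[Proof of Theorem~\ref{th:volume}]
The first inequality is clear. For the second, put $\lambda:=\e^{-2}$. There is nothing to prove if $\lambda=d$. Approximating $\lambda$ from below, we may assume that it is rational and larger than~$d$.

Let $\omega$ be the $(1,1)$-form on $\Grass$ given in charts by $\frac{\sqrt{-1}}{2\pi}\partial\bar\partial h$. It is unitarily invariant, and it is the first Chern form of the standard metric on the Pl\"ucker line bundle $\mathcal O(1)$. The form $\omega^N$ is a constant multiple of the uniform measure. In charts we have $\Phi_0=u-d\cdot h$. By Lemma~\ref{le:potential}, $\Phi_0$ is integrable, and
$$
 T:=d\cdot\omega+\tfrac{\sqrt{-1}}{2\pi}\,\partial\bar\partial\Phi_0
$$
is a positive current that is smooth on~$\Grass^\circ$. At $L\in\Grass^\circ$, the inequality $T\le\lambda\omega$ is equivalent to $\ktot_Z(L)^2\le\lambda$.

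We regularize by averaging over the unitary group. Let $\chi_j$ be smooth probability densities on this group whose supports shrink to the identity, and put
$$
 \psi_j(L):=\int\Phi_0(gL)\,\chi_j(g)\,\mathrm{d}g,\qquad
 T_j:=d\cdot\omega+\tfrac{\sqrt{-1}}{2\pi}\,\partial\bar\partial\psi_j .
$$
The $\psi_j$ are smooth, because the group acts transitively. Each $T_j$ is an average of translates of~$T$. Hence $T_j\ge0$, and $T_j\to T$ pointwise on~$\Grass^\circ$.

Consider
$$
 \Theta_j:=\lambda\omega-T_j=(\lambda-d)\,\omega-\tfrac{\sqrt{-1}}{2\pi}\,\partial\bar\partial\psi_j .
$$
Choose a positive integer $k$ such that $k(\lambda-d)$ is an integer. Then $k\Theta_j$ is the first Chern form of a smooth metric on the ample bundle $\mathcal O(k(\lambda-d))$. On $W_j:=\{\Theta_j>0\}$ we have $0<\Theta_j\le\lambda\omega$. So \eqref{eq:morse} gives
$$
 (\lambda-d)^N\int_\Grass\omega^N=\int_\Grass\Theta_j^N\le\int_{W_j}\Theta_j^N\le\lambda^N\int_{W_j}\omega^N .
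$$
Thus each $W_j$ has probability at least $(1-d/\lambda)^N$. By Fatou's lemma, the same is true of the set of subspaces that lie in infinitely many~$W_j$. At each well-posed member of this set we have $T\le\lambda\omega$. Since the ill-posed subspaces have measure zero, the theorem follows.
\end{proof}

\subsection{Analysis of the random walk}\label{se:pf-walk}

We first show that a move in a sensitive direction increases the potential on average.

\begin{lemma}\label{le:drift}
Let $0<\eta\le1$, $\rho=\eta/(6d)$ and $\tau:=1-(1+\eta)^{-1/2}$. Suppose that $L\in\Grass^\circ$ and $R\in T_L\Grass$ satisfy $\|R\|_F=1$ and $\sum_i\|D_L\g_i(R)\|^2\ge(1+\eta)^2d$. Then
$$
 \E_\xi\,\Phi_\tau(L[\rho\xi R])\ \ge\ \Phi_\tau(L)+\frac{\eta^3}{72\,d}.
$$
\end{lemma}

\begin{proof}
Note that $\frac\eta2\,d\rho^2=\eta^3/(72d)$. By \eqref{eq:mean} and $M_u,M_v\ge0$, it suffices to show that one of $\tau M_v(\rho)$ and $(1-\tau)M_u(\rho)$ is at least $(1+\frac\eta2)\,d\rho^2$.

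Put $r:=(1+\eta)^{-1/4}\rho$. By concavity in $\eta\in[0,1]$,
$$
 \tau\ge(1-2^{-1/2})\,\eta\ge\frac\eta4,\qquad \log\frac\rho r\ge\frac{\log2}4\,\eta\ge\frac\eta6 .
$$
If $L[t_0R]$ is ill-posed for some $|t_0|\le r$, then Lemma~\ref{le:jensen}(1) gives
$$
 \tau M_v(\rho)\ge\frac{\eta^2}{24\,d}=\frac32\,d\rho^2\ge\Big(1+\frac\eta2\Big)d\rho^2 .
$$
Otherwise Lemma~\ref{le:jensen}(2) gives $M_u(\rho)\ge M_u(r)\ge\log(1+x)$, where
$$
 x:=(1+\eta)^2dr^2=(1+\eta)^{3/2}d\rho^2\le\frac\eta{24}.
$$
Using $\log(1+x)\ge x(1-x/2)$, we obtain
$$
 (1-\tau)M_u(\rho)\ge(1+\eta)\Big(1-\frac\eta{48}\Big)d\rho^2\ge\Big(1+\frac\eta2\Big)d\rho^2 ,
$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:walk}]
A move replaces $L$ by $L[\rho\xi R]$, where $R=w\z^*$. The geodesic segment between these subspaces consists of the $L[t\xi R]$ with $0\le t\le\rho$. If $L$ is well-posed, then $L[tR]$ is ill-posed for only finitely many $t\in\C$, so almost surely the segment lies in~$\Grass^\circ$. As the initial subspace is almost surely well-posed, the second assertion follows by induction.

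Let $\nu$ be the number of moves and let $L_k$ be the subspace after $\min\{k,\nu\}$ moves. Take $\tau$ as in Lemma~\ref{le:drift}, let $L_*$ maximize $\Phi_\tau$, and put
$$
 Y_k:=\Phi_\tau(L_*)-\Phi_\tau(L_k)\ge0 .
$$
By \eqref{eq:worst}, Lemma~\ref{le:drift} applies to every move. Therefore
\begin{equation}\label{eq:descent}
 \E\,Y_{k+1}+\frac{\eta^3}{72\,d}\,\Prob\{\nu>k\}\le\E\,Y_k .
\end{equation}
To bound $\E\,Y_0$, write the initial subspace as $L_*[S]$. For each fixed~$S$, equation \eqref{eq:mean} gives $\Phi_\tau(L_*)-\E_\xi\,\Phi_\tau(L_*[\xi S])\le d\,h(S)$. Averaging over $S$ and using Lemma~\ref{le:Eh}, we get $\E\,Y_0\le dn$. Summing \eqref{eq:descent} over $k$ now shows that
$$
 \E\,\nu=\sum_{k\ge0}\Prob\{\nu>k\}\le\frac{72\,d}{\eta^3}\,\E\,Y_0\le\frac{72\,nd^2}{\eta^3},
$$
which completes the proof.
\end{proof}

\section{Bounding the condition from below}\label{se:lower}

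In this section we may assume that $L$ is well-posed, since the condition numbers are infinite otherwise.

\begin{proof}[Proof of Proposition~\ref{pro:sharp}]
(1) Let $w\in\hL^\perp$ be a unit vector, and let the unit vector $\z_i$ represent the witness point $z_i\in\proj(V_i)$. By \eqref{eq:deriv}, the vector $\dot z_i:=D_L\g_i(w\z_i^*)$ lies in $V_i$ and satisfies $\lan\dot z_i,w\ran=1$. Hence
\begin{equation}\label{eq:orth}
 \kappa_Z(L,z_i)\ge\|\dot z_i\|\ge\|\Pi_{V_i}w\|^{-1}.
\end{equation}
By orthogonality, $\sum_i\|\Pi_{V_i}w\|^2\le1$, and so $\kappa_Z(L)\ge\sqrt d$. If $Z\subseteq L_0$ and $d_p(L,L_0)\le\s$, then
$$
 \sum_i\|\Pi_{V_i}w\|^2\le\|\Pi_{\hL_0}w\|^2=\|(\Pi_{\hL_0}-\Pi_{\hL})w\|^2\le\s^2 ,
$$
and so $\kappa_Z(L)\ge\sqrt d/\s$.

(2) Represent the witness points by $\z_i=x_i\otimes y_i$, with unit vectors $x_i\in\C^2$ and $y_i\in\C^d$. Let $\beta$ be the smallest angle between two of the lines $\C x_i$, say between $\C x_1$ and~$\C x_2$. The $d$ open discs of radius $\beta/2$ around these points of $\proj^1$ are disjoint, and each has relative area $\sin^2(\beta/2)$. Thus $\sin\beta\le2\sin(\beta/2)\le2/\sqrt d$.

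Let $\beta'$ be the angle between $\C y_1$ and $\C y_2$. The component of $\z_2$ orthogonal to $\z_1$ is a nonzero vector of $T_{z_1}L$. Its squared norm is $1-\cos^2\beta\cos^2\beta'\ge\sin^2\beta'$. Its projection onto the normal space $x_1^\perp\otimes y_1^\perp$ of $Z$ at $z_1$ has norm $\sin\beta\sin\beta'$. Therefore $\sin\a_1\le\sin\beta\le2/\sqrt d$, and the assertion follows from~\eqref{eq:angle}.

(3) The upper bound is Theorem~\ref{th:main}. For the lower bound we flatten a curve onto a line. Take a smooth plane curve $C$ of degree $d\ge3$ and a general point $p\notin C$. Then $p$ lies on no bitangent and on no flex tangent. The polar curve $P$ of $C$ with respect to $p$ is smooth by Bertini's theorem, hence irreducible of degree $d-1\ge2$. A point of $C$ lies on $P$ iff its tangent line passes through~$p$.

We claim that every line $\ell$ contains a point of $C\setminus P$. If $\ell$ meets $C$ in $d$ distinct points, this holds because $\ell$ meets $P$ in at most $d-1$ points. Otherwise $\ell$ is tangent to $C$ at some point, and we are done unless this point lies on~$P$. In that case $p\in\ell$, so $\ell$ is a simple tangent. As $d\ge3$, it meets $C$ transversally at a further point. The tangent line there does not contain~$p$, which proves the claim.

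After a projective transformation, $p=(0:0:1)$. Put $g_\delta:=\mathrm{diag}(1,1,\delta)$ and $Z_\delta:=g_\delta C$, and let $\ell_0$ be the line $X_2=0$. Since $p\notin C$, the curve $Z_\delta$ lies within distance $O(\delta)$ of~$\ell_0$. Suppose that $\ktot_{Z_\delta}(L_\delta)\le c<\infty$ for some lines $L_\delta$ along a sequence $\delta\to0$. It suffices to show that $c\ge\sqrt d$. Passing to a subsequence, we have $L_\delta\to L$ and $g_\delta^{-1}L_\delta\to\ell$ for some lines $L$ and~$\ell$.

Choose $q\in\ell\cap(C\setminus P)$ and points $q_\delta\in C\cap g_\delta^{-1}L_\delta$ converging to~$q$. For small~$\delta$, the tangent line of $C$ at $q_\delta$ has an equation $a_0X_0+a_1X_1+X_2=0$ with bounded coefficients. The tangent line of $Z_\delta$ at $g_\delta q_\delta$ is then $\delta(a_0X_0+a_1X_1)+X_2=0$, and it converges to~$\ell_0$. Its angle with $L_\delta$ is at least $\arcsin(1/c)$, so $L\ne\ell_0$. Consequently all $d$ points of $Z_\delta\cap L_\delta$ converge to the single point $L\cap\ell_0$.

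Let $\z_1,\ldots,\z_d$ be unit representatives of these points, and let $w$ be a unit vector orthogonal to~$\hL_\delta$. By \eqref{eq:deriv},
$$
 c^2\ge\sum_i\|D_{L_\delta}\g_i(w\z_1^*)\|^2\ge\sum_i|\lan\z_i,\z_1\ran|^2 .
$$
The right-hand side tends to~$d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:rare}]
Let $Z$ be the union of the lines $\proj(V_i)$, so that $\C^{2d}$ is the orthogonal sum of the~$V_i$. A uniformly random hyperplane is $\hL=g^\perp$, where $g$ is a standard complex Gaussian vector. The numbers $G_i:=\|\Pi_{V_i}g\|^2$ are independent Gamma variables of shape two. By \eqref{eq:orth}, the inequality $\kappa_Z(L)\le C\sqrt d$ forces $G_i\ge(C^2d)^{-1}\sum_jG_j$ for all~$i$. So either $\sum_jG_j\le d$, or $G_i\ge C^{-2}$ for all~$i$. The first event has probability at most $e^d(\E\,e^{-G_1})^d=(e/4)^d$. The second has probability $q^d$, where $q:=\Prob\{G_1\ge C^{-2}\}<1$ depends only on~$C$.
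\end{proof}

\end{document}
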